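\documentclass[11pt,reqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\Reg}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dimension-Free Polynomial Sample Complexity for Optimal Switching\\ with Fixed Switching Costs and Common Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted optimal switching of a diffusion among $m$ regimes. The regimes have their own drifts and bounded running costs, but share one volatility. In normalized units, the drifts differ by at most $\Theta$ relative to the volatility, and the switching costs are at least $\gamma>0$ and satisfy the triangle inequality with margin $\gamma$. Given a simulator that samples exact transitions from any visited state, we estimate the optimal value at a given point with root mean square error $\eps$ using at most $\eps^{-p}$ calls in expectation, where $p=O\big(\gamma^{-1}\log(m(1+\Theta)/\gamma)\big)$. The bound does not involve the dimension, the domain or the Lipschitz constants of the coefficients. We also construct an $\eps$-optimal randomized switching policy that can be executed with polynomially many calls. For two regimes, $\gamma\le1/4$ and $\Theta\ge625/\gamma$, examples on the whole space with degenerate volatility show that the exponent is optimal up to an absolute factor. The algorithm represents Bellman residuals by Poisson clocks, and it discards almost all switching opportunities before the expensive estimates are made.
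\end{abstract}

\section{Introduction}
Opening or closing a mine \cite{BS} and scheduling a power plant \cite{CL} are standard examples of optimal switching. A controller chooses among finitely many operating regimes, pays a running cost in each, and pays a lump sum at every change. The value function solves a system of variational inequalities whose analytic theory is classical \cite{BL,EF,Pham}. In applications the state often has many coordinates, so this system cannot be solved on a grid, and the model may be available only through simulation.

This leads to a basic question. Can the value, and a nearly optimal policy, be obtained from a number of simulations that is polynomial in the inverse accuracy and does not grow with the dimension? We show that the answer is yes for the model studied by Dong \cite{Dong}, in which the regime acts on the drift and the switching costs are fixed, positive and strictly subadditive.

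\subsection{Literature Review}
Reinforcement learning for switching replaces switching times by switching intensities. Huang, Li, Yu and Zhou \cite{HLYZ} prove convergence of entropy-regularized policy iteration at a fixed temperature and analyze a stochastic approximation scheme for policy evaluation. Dong \cite{Dong} bounds the regularization bias by $O(\lambda\log\frac1\lambda)$ and obtains the error $O(\log s/\sqrt s)$ for an annealed mirror descent flow at time $s$. That analysis assumes exact policy evaluation, and finite-sample bounds are left there as an open problem. For optimal stopping, Wang and Zhou \cite{WZ} obtain the rate $1/n$ for policy iteration with an increasing cap on the intensity, again with exact evaluation.

The usual methods in higher dimension are based on regression \cite{ACLP,CL} or on neural networks \cite{BCN}. Their accuracy depends on how well the chosen class of functions is fitted to the value. Ye and Wong \cite{YW} give dual bounds and approximation guarantees for networks when switching is restricted to finitely many dates.

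Methods without function approximation can avoid the dimension, but they pay for the depth of their recursion. Sparse sampling \cite{KMN} is exponential in the number of decision dates. For optimal stopping, Goldberg and Chen \cite{GC} obtain a cost that is polynomial in the number of dates at fixed accuracy, with a degree that grows as the accuracy improves. Multilevel Picard methods are polynomial in the dimension and in $1/\eps$ for semilinear equations with Lipschitz nonlinearities \cite{HJKNW,HJK}, and for discrete-time Bellman equations with a fixed discount factor \cite{BJKK}. Their bounds are exponential in the Lipschitz constant, or deteriorate as the discount factor tends to one. They therefore give no polynomial bound when a variational inequality is approximated by penalization or by a fine time grid. We know of no earlier polynomial, dimension-free bound for continuous-time optimal switching.

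\subsection{Our Contribution}
We work under Assumption \ref{ass} with an exact simulator. The parameters $\gamma$ and $\Theta$ are defined in \eqref{param}.

First, we prove that the value at a point can be estimated to accuracy $\eps$ with $\eps^{-p}$ simulator calls in expectation, where
\[
p=\frac C\gamma\log\frac{m(1+\Theta)}{\gamma}
\]
and $C$ is an absolute constant (Theorem \ref{thm_main}). This is a finite-sample bound for the original, unregularized problem. It is attained by a new iteration, and we make no claim about the flow of \cite{Dong} under sampling noise.

Second, we construct an $\eps$-optimal policy in the class of randomized feedback policies used in \cite{Dong,HLYZ}. Running it takes at most $(\gamma\eps)^{-p}$ calls in expectation.

Third, we show that the exponent has the right order for two regimes when $\gamma\le1/4$ and $\Theta\ge625/\gamma$ (Theorem \ref{thm_lower}). In particular, no polynomial bound holds uniformly in $\gamma$ or in $\Theta$. The examples are set on the whole space and have degenerate volatility. The absolute constants in our upper bound are large, and we do not propose the algorithm for practical use in its present form.

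The main difficulty is the following. Even a geometrically convergent iteration has about $\log(1/\eps)$ nested levels. If each level consults the previous one at $1/\eps$ dates along a path, the total cost is of order $\exp(\log^2(1/\eps))$. We arrange for level $n$ to consult level $l$ only $A^{n-l}$ times on average, with $A$ constant. To do so, we pass the switching opportunities through a sequence of sieves. Each sieve uses cheap early levels to group opportunities of nearly equal cost, and keeps an opportunity only if waiting for the next one in its group is risky. The common volatility and the strict triangle inequality guarantee that waiting loses little.

Several ingredients are borrowed. Poisson decision times go back to \cite{DW}, and their simulation by thinning to \cite{LS}. Subtracting a lower bound and treating the remainder as a new problem is close to the expansion in \cite{GC}. The weighted error bound \eqref{H} is of the type introduced by Hanouzet and Joly \cite{HJ}. The allocation of samples follows multilevel Monte Carlo \cite{Giles,HJKNW}, and the count of surviving opportunities is a last-exit argument in the style of \cite{Chung}.

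Section 2 describes the problem and the simulation model. Section 3 constructs the iteration and states its convergence. Section 4 states the complexity bounds, and Section 5 contains the proofs. The appendix collects some standard identities.

{\bf Notations} We write $\mathbb I_m=\{1,\dots,m\}$ with $m\ge2$, $\|\cdot\|$ for the supremum norm, $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. Logarithms are natural, and all functions are Borel measurable.

\section{Problem Setup}
\subsection{Classical Optimal Switching Problem}
A switching control is a regime process $I$ with values in $\mathbb I_m$ that jumps at stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity. Let $\kappa_k$ be the regime after the $k$-th switch and $\kappa_0=i$ the initial regime. The state solves
\[
dX_t=b_{I_t}(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\OO\subset\R^d,
\]
where $B$ is a Brownian motion. With $\tau_\OO$ the exit time from $\OO$, the value function is
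\[
V_i(x)=\inf_I\E\Big[\int_0^{\tau_\OO}e^{-rt}L_{I_t}(X_t)\,dt+\sum_{k\ge1}e^{-r\tau_k}G_{\kappa_{k-1}\kappa_k}1_{\{\tau_k<\tau_\OO\}}\Big].
\]

\begin{Assumption}\label{ass}
\begin{enumerate}
\item The coefficients $b_i,\sigma,L_i$ are bounded and Lipschitz, $L_i\ge0$ and $r>0$. Either $\OO$ is a bounded smooth domain and $\sigma\sigma^T$ is uniformly positive definite, or $\OO=\R^d$.
\item There are bounded functions $\beta_{ij}$ such that $b_i-b_j=\sigma\beta_{ij}$.
\item $G_{ii}=0$, $G_{ij}>0$ for $i\ne j$, and $G_{ij}+G_{jk}>G_{ik}$ whenever $j\notin\{i,k\}$.
\end{enumerate}
\end{Assumption}

Condition 2 is automatic when $\sigma\sigma^T$ is uniformly positive definite, so the setting of \cite{Dong} is included. We rescale time and costs so that $r=1$ and $0\le L_i\le1$. Errors are thus measured in units of $\max_i\|L_i\|/r$. In these units, we fix $\gamma\in(0,1]$ and $\Theta\ge0$ such that
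\begin{equation}\label{param}
G_{ij}\ge\gamma,\qquad G_{ij}+G_{jk}\ge G_{ik}+\gamma,\qquad |\beta_{ij}|\le\Theta\qquad(j\notin\{i,k\}).
\end{equation}

We treat discounting as killing. Let $\zeta$ be the minimum of $\tau_\OO$ and an independent exponential time of mean one. From time $\zeta$ on, $X$ sits at a cemetery point $\partial$. Value functions, their approximations, running costs and intensities are set to zero at $\partial$. We write $\PP^i_x$ and $\E^i_x$ for the killed process that stays in regime $i$. From now on, \emph{stopping times} are bounded by $\zeta$ and refer to the filtration generated by the killed process and by independent auxiliary randomness.

Define
\[
\Delta_{ij}=G_{ij}+V_j-V_i,\qquad S_i=\{x\in\OO:\Delta_{ij}(x)=0\text{ for some }j\ne i\},
\]
so that $\Delta_{ij}(\partial)=G_{ij}$. Let $\varsigma_i$ be the minimum of $\zeta$ and the entrance time into $S_i$. The \emph{regret of waiting} until $\tau$ is
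\[
\Reg^i_x(\tau)=\E^i_x\Big[\int_0^\tau L_i(X_t)\,dt+V_i(X_\tau)\Big]-V_i(x).
\]
The functions $V_i$ are continuous, $0\le V_i\le1$ and $\Delta_{ij}\ge0$. Moreover, $V_i$ is the value of the optimal stopping problem in regime $i$ with stopping cost $\min_{j\ne i}(G_{ij}+V_j)$; see \cite{BL,EF} and \cite[Chapter 5]{Pham}. The martingale characterization of optimal stopping \cite[Chapter I]{PS} then gives
\begin{equation}\label{dpp}
0\le\Reg^i_x(\tau)\le\Reg^i_x(\tau')\quad\text{if }\tau\le\tau',\qquad\qquad \Reg^i_x(\tau)=0\quad\text{if }\tau\le\varsigma_i .
\end{equation}
These classical facts are all that we use about $V$.

\subsection{Randomized Switching and the Simulation Model}
A \emph{call} to the simulator takes a regime $i$, a state $x$ and a time $t\ge0$. It returns an independent sample of the position at time $t$ of the diffusion started at $x$ in regime $i$ and killed at exit, together with the value of $L_i$ there. The algorithm knows $G,\gamma,\Theta$ and draws the exponential lifetimes itself. It needs nothing else about the coefficients. Our algorithm makes calls only from the initial state and from states returned earlier.

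A \emph{clock} consists of a constant rate $\bar a$ and a randomized test that can be run at any state. The test may call the simulator. Along a path, proposals arrive at the times of an independent Poisson process of rate $\bar a$. At each proposal the test is run at the current state with fresh randomness, and the clock \emph{rings} if the test succeeds. Given the path, the rings form a Poisson process with intensity $a(X_t)$, where
\[
a(x)=\bar a\,\PP(\text{the test succeeds at }x).
\]
We use the same letter for a clock and its intensity. The \emph{work density} of the clock is
\[
w(a)(x)=\bar a\,\big(1+\text{expected number of calls made by the test at }x\big).
\]
Following a path with this clock until a stopping time $\tau$, which is a proposal time or $\zeta$, takes at most $1+\E\int_0^\tau w(a)(X_t)\,dt$ calls on average. Superposing independent clocks adds their intensities and their work densities. If each ring undergoes a further test of mean cost at most $c$, the work density increases by at most $c\,a$.

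A \emph{randomized feedback policy} is a family of clocks, one for each pair $i\ne j$. In regime $i$, it switches to $j$ when the corresponding clock rings. These are the policies with bounded switching intensities considered in \cite{Dong,HLYZ}. We evaluate them without any entropy term.

For a bounded intensity $a$ and a bounded function $f$, put
\[
R^i_af(x)=\E^i_x\int_0^\zeta e^{-\int_0^ta(X_u)du}f(X_t)\,dt,\qquad R^i=R^i_0 .
\]
This is the expected integral of $f$ up to the first ring of $a$ or $\zeta$, whichever comes first.

\section{A Residual Iteration Driven by Clocks}
Throughout, we use the constants
\begin{equation}\label{const}
\rho=1-\frac\gamma{40},\qquad\delta_n=\rho^n,\qquad s_n=\frac{\gamma\delta_n}{20},\qquad\Lambda=\Big\lceil\frac{1600\,m(1+\Theta)}{\gamma^3}\Big\rceil .
\end{equation}
Level $n$ consists of deterministic functions $v^n_i$, \emph{residual clocks} $a^n_i$ and \emph{switching clocks} $\pi^n_{ij}$ for $j\ne i$. We write
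\[
\pi^n_i=\sum_{j\ne i}\pi^n_{ij},\qquad c^n_{ij}=G_{ij}+v^n_j-v^n_i,\qquad W^n_i=V_i-v^n_i .
\]
The aim is to prove, for every $n$,
\begin{equation}\label{H}
0\le W^n_i\le\delta_n(V_i+\gamma)\qquad\text{for all }i .
\end{equation}
This inequality implies $W^n_i\le2\delta_n$ and $|c^n_{ij}-\Delta_{ij}|\le2\delta_n$.

\subsection{The iteration}
Start with $v^0_i=0$ and $a^0_i=L_i/(10s_0)$. This clock has proposal rate $1/(10s_0)$, and its test succeeds with probability $L_i(x)$. The switching clocks of level $n$ are built in Section \ref{sec_sieve} from the residual clocks of levels at most $n$ and from the variables $Y^q$, $q<n$, defined next.

Follow a path from $x$ in regime $i$, with independent clocks $a^n_i$ and $\pi^n_i$, until the first ring or $\zeta$. Set
\[
Y^n_i(x)=\begin{cases}4&\text{if $a^n_i$ rings first},\\-1&\text{if $\pi^n_i$ rings first},\\0&\text{if $\zeta$ comes first},\end{cases}
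\qquad y^n_i(x)=\E\,Y^n_i(x),\qquad v^{n+1}_i=v^n_i+s_ny^n_i .
\]
The next residual clock is a thinning of two independent copies of $a^n_i$ and two of $\pi^n_i$. At a ring in state $x$, draw a fresh sample $Y$ of $Y^n_i(x)$. Keep the ring with probability $(6+Y)/(20\rho)$ if it comes from $a^n_i$, and with probability $(1+Y)/(20\rho)$ if it comes from $\pi^n_i$. Both numbers lie in $[0,1]$. The resulting intensity satisfies
\begin{equation}\label{anext}
10s_{n+1}a^{n+1}_i=s_n(6+y^n_i)\,a^n_i+s_n(1+y^n_i)\,\pi^n_i .
\end{equation}

The functions $v^l_i$ are never tabulated. For an integer $M\ge1$ we estimate them at a single point by
\begin{equation}\label{est}
\hat v^l_i(x;M)=\sum_{q<l}s_q\cdot\big(\text{mean of $M^{24}8^{l-q}$ independent copies of }Y^q_i(x)\big),
\end{equation}
and we put $\hat c^l_{ij}(x;M)=G_{ij}+\hat v^l_j(x;M)-\hat v^l_i(x;M)$. Every use of an estimator draws fresh samples. When the regime $i$ is understood, we write
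\[
[f]_l=\|R^i_{a^l_i}f\|\qquad(f\ge0).
\]
For an intensity $f$, this bounds the mean number of rings of $f$ before the first residual ring of level $l$.

\begin{lemma}\label{lem_basic}
For all $i$, all $l\le n$ and all bounded $f\ge0$,
\begin{equation}\label{resid}
v^n_i=R^i(L_i-10s_na^n_i),\qquad [f]_n\le(1+2^{n-l})[f]_l .
\end{equation}
The estimators $\hat v^l_i(x;M)$ and $\hat c^l_{ij}(x;M)$ are unbiased, with standard deviation at most $\delta_lM^{-12}$.
\end{lemma}

\subsection{The sieve}\label{sec_sieve}
The first lemma explains why a switch from $i$ to $j$ can be postponed. At a state where that switch is nearly optimal, the error in regime $j$ is almost a supermartingale for a short time, even under the dynamics of regime $i$.

\begin{lemma}[Delay]\label{lem_delay}
Let $i\ne j$, and suppose that \eqref{H} holds at level $l$. If $\tau$ is a stopping time with $\E^i_x\tau\le t^2$ and $0<t\le1$, then
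\[
\E^i_xW^l_j(X_\tau)\le W^l_j(x)+\frac{2\delta_l}\gamma\big(\Delta_{ij}(x)+(1+\Theta)t\big).
\]
\end{lemma}

Fix $i\ne j$, a level $l$, an integer $M\ge\Lambda$, and a clock $\nu$ whose rings we regard as opportunities to switch from $i$ to $j$. The \emph{$(l,M)$-sieve} of $\nu$ is the clock $\nu'$ obtained as follows.
\begin{enumerate}
\item At a ring of $\nu$ in state $x$, draw $\hat c^l_{ij}(x;M)$. Project it onto $[-3\delta_l,3\delta_l]$ and round it down to a multiple of $\delta_l/M$. The result is the \emph{label} of the ring. There are at most $7M$ labels.
\item Send out $M$ independent \emph{scouts}. A scout is a path from $x$ in regime $i$, carrying its own copy of the labelled clock $\nu$ and an independent clock
\[
\alpha=M^2(1+a^l_i).
\]
Its \emph{deadline} is the first ring of $\alpha$ or its lifetime, whichever comes first. The scout stops at the first ring of $\nu$ with the same label as the original ring, or at its deadline.
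\item Keep the original ring if at least one scout stops at its deadline.
\end{enumerate}
For $\omega>0$, a clock $\nu$ and a stopping time $\tau$, define
\[
\Xi^\omega_\nu(\tau)=\begin{cases}\Delta_{ij}(X_\tau)\wedge\omega&\text{if $\nu$ rings at time }\tau,\\ \omega&\text{otherwise.}\end{cases}
\]
This is the regret of switching at an available opportunity, with the option of giving up at price $\omega$.

\begin{lemma}[Sieve]\label{lem_sieve}
Let $\nu'$ be the $(l,M)$-sieve of $\nu$.
\begin{enumerate}
\item[(a)] $[\nu']_l\le M^5$.
\item[(b)] Suppose that \eqref{H} holds at level $l$, that $[\nu]_l\le M^{11}$, and that $0<\omega\le\delta_l$. Start at a state $z$ with $\Delta_{ij}(z)\le\omega$, with a ring of $\nu$ at time zero that is then sieved like every other ring. There is a stopping time $\tau$ such that
\[
\Reg^i_z(\tau)+\E^i_z\,\Xi^\omega_{\nu'}(\tau)\le\frac3\gamma\Delta_{ij}(z)+\frac{11(1+\Theta)\delta_l}{\gamma M}.
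\]
\end{enumerate}
\end{lemma}

We can now define the switching clocks of level $n$. Let $K\ge0$ be the least integer with $2^K>n$. For $0\le k\le K+1$, put
\[
l_k=(n+1-2^k)^+,\qquad M_k=\Lambda^{2^k}.
\]
Thus $l_0=n$ and $l_K=l_{K+1}=0$. Let $\nu^{K+1}_{ij}$ be a Poisson clock of constant rate $M_K^2$. For $k=K,K-1,\dots,0$, let $\nu^k_{ij}$ be the $(l_k,M_k)$-sieve of $\nu^{k+1}_{ij}$. Finally, $\pi^n_{ij}$ consists of the rings of $\nu^0_{ij}$ that pass the \emph{acceptance test}
\begin{equation}\label{accept}
\hat c^n_{ij}(x;\Lambda)\le5s_n .
\end{equation}
The first sieves handle many opportunities but consult only early levels. The last ones consult recent levels but handle few opportunities.

\begin{lemma}\label{lem_tower}
Fix $n$ and $i$.
\begin{enumerate}
\item[(a)] For $j\ne i$ and $0\le k\le K$, we have $[\nu^k_{ij}]_{l_k}\le M_k^5$ and $[\nu^{k+1}_{ij}]_{l_k}\le M_k^{11}$. In particular, $\sum_{j\ne i}[\nu^0_{ij}]_n\le\Lambda^6$.
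\item[(b)] Suppose that \eqref{H} holds at all levels up to $n$, and that $\Delta_{ij}(x)=0$ for some $j\ne i$. There is a stopping time $\tau$, which does not use the outcomes of the tests \eqref{accept} along the path, such that
\[
\Reg^i_x(\tau)+\E^i_x\,\Xi^{5s_n}_{\nu^0_{ij}}(\tau)\le s_n/2 .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm_conv}
Under Assumption \ref{ass}, inequality \eqref{H} holds for every $n$. In particular,
\[
0\le V_i-v^n_i\le2\Big(1-\frac\gamma{40}\Big)^n .
\]
\end{theorem}

The random outcomes of all tests are already included in the intensities that define $v^n$. Theorem \ref{thm_conv} therefore concerns the scheme exactly as it is simulated.

\section{Sample Complexity}
The next lemma shows that each level multiplies the bound on the work by a constant.

\begin{lemma}\label{lem_cost}
Put $A=\Lambda^{129}$. A sample of $Y^n_i(x)$ takes at most $A^{n+1}$ calls in expectation. A sample of $\hat v^l_i(x;M)$ or of $\hat c^l_{ij}(x;M)$ takes at most $32M^{24}A^l$ calls in expectation. These bounds hold for all states and regimes.
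\end{lemma}

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ with the following property. Suppose that Assumption \ref{ass} holds, with $r=1$, $0\le L_i\le1$ and \eqref{param}, and that an exact simulator is given. Let $0<\eps\le1/2$ and
\[
p=\frac C\gamma\log\frac{m(1+\Theta)}\gamma .
\]
\begin{enumerate}
\item[(a)] For any $i$ and $x$, one can compute a random number $\hat V$ with $\E|\hat V-V_i(x)|^2\le\eps^2$, using at most $\eps^{-p}$ calls in expectation.
\item[(b)] There is a randomized feedback policy whose expected cost is at most $V_i(x)+\eps$ for every $i$ and $x$. Running it until the lifetime $\zeta$ takes at most $(\gamma\eps)^{-p}$ calls in expectation.
\end{enumerate}
\end{theorem}

The dimension, the domain, the ellipticity constant and the Lipschitz constants do not appear in these bounds, except insofar as they affect $\Theta$. The parameters $\gamma$ and $\Theta$ cannot be removed from the exponent.

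\begin{theorem}\label{thm_lower}
Let $0<\gamma\le1/4$, $\Theta\ge625/\gamma$ and $0<\eps\le e^{-21}$. There is a family of problems with $m=2$, $\OO=\R^d$, $d\le\gamma^{-1}\log(1/\eps)$, smooth coefficients and degenerate volatility, all satisfying Assumption \ref{ass} and \eqref{param} with $r=1$ and $0\le L_i\le1$, with the following property. Any algorithm that estimates $V_1(0)$ with mean square error at most $\eps^2$ on every member makes, on some member, at least
\[
\tfrac78\,\eps^{-(\log\Theta)/(40\gamma)}
\]
calls in expectation. The algorithm may make calls from arbitrary states.
\end{theorem}

For $m=2$ and in this range of parameters, $p=O(\gamma^{-1}\log\Theta)$. The two theorems thus determine the optimal exponent, over the class described by Assumption \ref{ass}, up to an absolute factor. We do not know whether the dependence of $p$ on $m$ is necessary.

\section{Proofs of all Main Results}
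\subsection{Proof of Lemma \ref{lem_basic}}
Drop the index $i$. The first identity holds for $n=0$. By definition, $y^n=R_{a^n+\pi^n}(4a^n-\pi^n)$. The resolvent identity \eqref{A2} turns this into
\[
y^n=R\big((4-y^n)a^n-(1+y^n)\pi^n\big).
\]
If the first identity holds at level $n$, it follows that
\[
v^{n+1}=R\big(L-s_n(6+y^n)a^n-s_n(1+y^n)\pi^n\big).
\]
By \eqref{anext}, this is the identity at level $n+1$.

Since $y^n\ge-1$, \eqref{anext} gives $a^{n+1}\ge a^n/2$. Hence $R_{a^n}a^l\le2^{n-l}R_{a^n}a^n\le2^{n-l}$, and the inequality in \eqref{resid} follows from \eqref{A3}.

Unbiasedness is clear. Each $Y^q$ has variance at most $25/4$, and $s_q\le2^{l-q}\delta_l/20$. The variance of either estimator is therefore at most
\[
2\sum_{q<l}\frac{25}4\cdot\frac{4^{l-q}\delta_l^2}{400\,M^{24}8^{l-q}}\le\delta_l^2M^{-24}.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem_delay}}
Regard $\tau$ as a rule applied to the path and to the auxiliary randomness. The auxiliary randomness has the same law under $\PP^i_x$ and $\PP^j_x$. By Girsanov's theorem, the relative entropy of $\PP^i_x$ with respect to $\PP^j_x$, up to time $\tau$, is at most $\frac12\Theta^2\E^i_x\tau$. Pinsker's inequality gives
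\begin{equation}\label{tv}
|\E^i_xF-\E^j_xF|\le\Theta t/2
\end{equation}
for every $F$ with values in $[0,1]$ that is determined by time $\tau$.

Put $\tau'=\tau\wedge\varsigma_j$. By \eqref{dpp} and \eqref{tv},
\[
V_j(x)\ge\E^j_xV_j(X_{\tau'}),\qquad V_i(x)\le t^2+\E^i_xV_i(X_{\tau'})\le t^2+\Theta t/2+\E^j_xV_i(X_{\tau'}).
\]
Thus $\E^j_x\Delta_{ij}(X_{\tau'})\le\Delta_{ij}(x)+t^2+\Theta t/2$. At a point of $S_j$ we have $V_j=G_{jk}+V_k$ for some $k\ne j$, so \eqref{param} gives $\Delta_{ij}\ge\gamma+\Delta_{ik}\ge\gamma$ there. Consequently,
\begin{equation}\label{nosecond}
\gamma\,\PP^j_x(\varsigma_j<\tau)\le\Delta_{ij}(x)+t^2+\Theta t/2 .
\end{equation}

Next, \eqref{dpp}, \eqref{resid} and \eqref{A1} show that
\[
W^l_j(x)=\E^j_x\Big[\int_0^{\tau'}10s_la^l_j(X_u)\,du+W^l_j(X_{\tau'})\Big]\ge\E^j_xW^l_j(X_{\tau'}).
\]
Since $0\le W^l_j\le2\delta_l$, another application of \eqref{tv} yields
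\[
\E^i_xW^l_j(X_\tau)\le W^l_j(x)+2\delta_l\big(\PP^j_x(\varsigma_j<\tau)+\Theta t/2\big).
\]
The claim follows from \eqref{nosecond}, because $t\le1$ and $\gamma\le1$.\qed

\subsection{Proof of Lemma \ref{lem_sieve}}
Let $\nu_u$ be the intensity of the rings with label $u$. Let $h_u(x)$ be the probability that a scout from $x$ reaches its deadline before any such ring. A ring with label $u$ at $x$ is kept with probability $1-(1-h_u(x))^M$.

(a) We have $\nu'\le M\sum_u\nu_uh_u$. By \eqref{A4} and the strong Markov property, $R^i_\alpha(\nu_uh_u)$ is the expected number of rings with label $u$ that are the last such ring before the deadline. It is therefore at most one, and $\|R^i_\alpha\nu'\|\le7M^2$. Since $[\alpha]_l\le2M^2$, inequality \eqref{A3} gives $[\nu']_l\le(1+2M^2)\,7M^2\le M^5$.

(b) Equip the path from $z$ with an independent copy of $\alpha$, and define its deadline as for a scout. Let $u$ be the label of the ring at time zero. Let $\tau$ be the first time $t\ge0$ at which a ring with label $u$ is kept, or the deadline if that comes first. Call the first case \emph{success} and the second \emph{failure}.

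{\it Step 1. Failure is rare.} Consider the successive rings with label $u$ before the deadline, beginning at time zero. There are finitely many. Condition on reaching one of them, at a state $x$, without having kept an earlier one, and put $h=h_u(x)$. This ring is discarded and is the last one with probability $(1-h)^Mh$. It is kept with probability $1-(1-h)^M\ge Mh(1-h)^M$. Summing over the rings gives
\begin{equation}\label{fail}
\PP(\text{failure})\le\PP(\text{success})/M\le1/M .
\end{equation}

{\it Step 2. Waiting is cheap.} Since $\E\int_0^\tau\alpha(X_t)\,dt\le1$, both $\E\tau$ and $\E\int_0^\tau a^l_i(X_t)\,dt$ are at most $M^{-2}$. By \eqref{resid}, \eqref{A1} and Lemma \ref{lem_delay},
\begin{align}
\E\Big[\int_0^\tau L_i(X_t)\,dt+v^l_i(X_\tau)\Big]&\le v^l_i(z)+\frac{\delta_l}M,\label{wait1}\\
\E W^l_j(X_\tau)&\le W^l_j(z)+\frac{2\delta_l}\gamma\Big(\Delta_{ij}(z)+\frac{1+\Theta}M\Big).\label{wait2}
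\end{align}

{\it Step 3. Equal labels mean nearly equal costs.} Write $c=c^l_{ij}$, and let $\bar c$ be its projection onto $[-3\delta_l,3\delta_l]$. Since $0\le\Delta_{ij}(z)\le\delta_l$, we have $c(z)=\bar c(z)\in[-2\delta_l,3\delta_l]$. Let $N$ be the sum of the absolute estimation errors made in labelling all rings of $\nu$ from time zero to the deadline. As $\alpha\ge a^l_i$, Lemma \ref{lem_basic} and \eqref{A4} give
\[
\E N\le\delta_lM^{-12}(1+[\nu]_l)\le2\delta_l/M .
\]
Projection is $1$-Lipschitz, so on success $\bar c(X_\tau)\le c(z)+\delta_l/M+N$.

Write $\Xi=\Xi^\omega_{\nu'}(\tau)$. In every case, $V_i(X_\tau)+\Xi\le v^l_i(X_\tau)+3\delta_l$. On success we also have
\[
V_i(X_\tau)+\Xi\le(V_i+\Delta_{ij})(X_\tau)=(v^l_i+c+W^l_j)(X_\tau).
\]
Since $W^l_j\ge0$, the two bounds give $V_i(X_\tau)+\Xi\le(v^l_i+W^l_j+\bar c)(X_\tau)$ on success. On failure we use $3\delta_l\le c(z)+5\delta_l$. Altogether,
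\[
V_i(X_\tau)+\Xi\le(v^l_i+W^l_j)(X_\tau)+c(z)+\frac{\delta_l}M+N+5\delta_l1_{\rm failure}.
\]
Add the running cost, take expectations, and use \eqref{fail}--\eqref{wait2} together with $v^l_i+W^l_j+c=V_i+\Delta_{ij}$. We obtain
\[
\Reg^i_z(\tau)+\E\,\Xi\le\Big(1+\frac{2\delta_l}\gamma\Big)\Delta_{ij}(z)+\frac{9\delta_l}M+\frac{2(1+\Theta)\delta_l}{\gamma M}.
\]
This implies (b), because $\delta_l\le1$ and $\gamma\le1$.\qed

\subsection{Proof of Lemma \ref{lem_tower}}
Drop the indices $ij$ from the clocks.

(a) The bound $[\nu^k]_{l_k}\le M_k^5$ is Lemma \ref{lem_sieve}(a) for $k\le K$. It also holds for $k=K+1$, since $R^i1\le1$. As $l_k-l_{k+1}\le2^k$ and $M_{k+1}=M_k^2$, \eqref{resid} gives
\[
[\nu^{k+1}]_{l_k}\le(1+2^{2^k})M_k^{10}\le M_k^{11}.
\]
The last assertion follows from $m\le\Lambda$.

(b) Apply Lemma \ref{lem_delay} at level zero, where $W^0_j=V_j$. If $\Delta_{ij}(x)=0$ and $\E^i_x\tau\le t^2\le1$, then
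\begin{equation}\label{first}
\Reg^i_x(\tau)+\E^i_x\Delta_{ij}(X_\tau)=\E^i_x\Big[\int_0^\tau L_i(X_u)\,du+V_j(X_\tau)\Big]-V_j(x)\le\frac{3(1+\Theta)t}\gamma .
\end{equation}

Put $\omega=5s_n$, so that $\omega\le\gamma$ and $\omega\le\delta_n$. We construct stopping times $\tau_{K+1}\le\dots\le\tau_0$, where $\tau_k$ uses no randomness from the sieves of index less than $k$ or from the acceptance tests. Write
\[
\Xi_k=\Xi^\omega_{\nu^k}(\tau_k),\qquad\mathcal E_k=\Reg^i_x(\tau_k)+\E^i_x\,\Xi_k .
\]
Let $\tau_{K+1}$ be the first ring of $\nu^{K+1}$ or $\zeta$. Since $\Delta_{ij}(\partial)=G_{ij}\ge\omega$, we have $\Xi_{K+1}\le\Delta_{ij}(X_{\tau_{K+1}})$. Thus \eqref{first} gives
\[
\mathcal E_{K+1}\le\frac{3(1+\Theta)}{\gamma M_K}=\frac{3(1+\Theta)\delta_{l_K}}{\gamma M_K}.
\]

Suppose that $\tau_{k+1}$ has been constructed. If $\Xi_{k+1}=\omega$, put $\tau_k=\tau_{k+1}$, so that $\Xi_k\le\Xi_{k+1}$. Otherwise $\nu^{k+1}$ rings at $\tau_{k+1}$, in a state $z$ with $\Delta_{ij}(z)=\Xi_{k+1}<\omega$. The randomness with which sieve $k$ treats this ring has not been used. We may therefore continue with the stopping time of Lemma \ref{lem_sieve}(b), whose hypotheses hold by (a). The strong Markov property and $\Reg^i_x(\tau_{k+1})\ge0$ yield
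\[
\mathcal E_k\le\frac3\gamma\,\mathcal E_{k+1}+\frac{11(1+\Theta)\delta_{l_k}}{\gamma M_k}.
\]
Since $n-l_k\le2^k$ and $\rho\ge1/2$, we have $\delta_{l_k}/M_k\le\delta_n(2/\Lambda)^{2^k}\le\delta_n(2/\Lambda)^{k+1}$. Iterating, and using $\Lambda\ge3200(1+\Theta)/\gamma^3$, we find
\[
\mathcal E_0\le\frac{20(1+\Theta)\delta_n}{\gamma^2}\sum_{k\ge0}\Big(\frac3\gamma\Big)^k\Big(\frac2\Lambda\Big)^{k+1}\le\frac{80(1+\Theta)\delta_n}{\gamma^2\Lambda}\le\frac{s_n}2 .\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm_conv}}
Inequality \eqref{H} is clear at level zero. Assume it at all levels up to $n$, and write $s=s_n$, $\delta=\delta_n$ and $y=y^n_i$. The error $|\hat c-c|$ in one acceptance test has mean at most $\delta\Lambda^{-12}$, and $\delta\Lambda^{-6}\le s/2$.

{\it Step 1. The new iterate stays below $V$.} First let $x\in S_i$, say $\Delta_{ij}(x)=0$. Take $\tau$ from Lemma \ref{lem_tower}(b), and write $\Xi$ for the corresponding variable. Let $D$ be the event that $\pi^n_{ij}$ rings at $\tau$. By \eqref{anext},
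\[
10s_{n+1}a^{n+1}_i\ge s(1+y)\pi^n_{ij}\ge0 .
\]
By \eqref{A4}, the expected integral of the middle expression up to $\tau$ is at least $s\,\E[(1+y(X_\tau))1_D]$. Hence \eqref{resid} and \eqref{A1} give
\[
v^{n+1}_i(x)\le\E^i_x\Big[\int_0^\tau L_i(X_t)\,dt+Z\Big],\qquad Z=v^{n+1}_i(X_\tau)-s(1+y(X_\tau))1_D .
\]
On $D$ we have $Z=v^n_i(X_\tau)-s$, and off $D$ we have $Z\le v^n_i(X_\tau)+4s$.

Let $N$ be the absolute error of the acceptance test at $\tau$ if $\nu^0_{ij}$ rings at that time, and zero otherwise. We claim that
\begin{equation}\label{Z}
Z\le V_i(X_\tau)+\Xi-s+N .
\end{equation}
On $D$, and also when $\Xi=5s$, this follows from $v^n_i\le V_i$. In the remaining case, $\nu^0_{ij}$ rings at $\tau$, the test fails, and $\Xi=\Delta_{ij}(X_\tau)$. Then $5s<c^n_{ij}(X_\tau)+N$. Evaluating all functions at $X_\tau$, we get
\[
Z\le v^n_i+c^n_{ij}+N-s=G_{ij}+v^n_j+N-s\le V_i+\Delta_{ij}+N-s .
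\]
This proves \eqref{Z}. Since $\tau$ does not use the acceptance tests, $\E N\le s/2$. Therefore
\[
v^{n+1}_i(x)\le V_i(x)+\Reg^i_x(\tau)+\E\,\Xi-s+\E N\le V_i(x).
\]
For a general $x$, the point $X_{\varsigma_i}$ lies in $S_i\cup\{\partial\}$. Thus \eqref{resid}, \eqref{A1} and \eqref{dpp} give
\[
v^{n+1}_i(x)\le\E^i_x\Big[\int_0^{\varsigma_i}L_i(X_t)\,dt+V_i(X_{\varsigma_i})\Big]=V_i(x).
\]

{\it Step 2. The error contracts.} Fix $x$, and let $\tau$ now be the end of the path that defines $Y^n_i(x)$. Let $q$ and $q'$ be the probabilities that $a^n_i$ and $\pi^n_i$, respectively, ring at $\tau$. Put $J=j$ if $\pi^n_{ij}$ rings at $\tau$, and $J=i$ otherwise. With $\Gamma=\int_0^\tau L_i(X_t)\,dt+G_{iJ}$, define
\[
d_V=\E[\Gamma+V_J(X_\tau)]-V_i(x),\qquad d_v=\E[\Gamma+v^n_J(X_\tau)]-v^n_i(x).
\]
Then $d_V\ge0$ and $W^n_i(x)=d_v-d_V+\E W^n_J(X_\tau)$. By \eqref{H} and $\E\Gamma\ge\gamma q'$,
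\[
\E W^n_J(X_\tau)\le\delta\big(\E V_J(X_\tau)+\gamma(q+q')\big)\le\delta\big(V_i(x)+d_V+\gamma q\big).
\]
Since $\delta\le1$, it follows that
\begin{equation}\label{contr}
W^n_i(x)\le d_v+\delta(V_i(x)+\gamma q).
\end{equation}

By \eqref{resid}, \eqref{A1} and \eqref{A4}, we have $d_v=10sq+\E[c^n_{iJ}(X_\tau)1_{\{J\ne i\}}]$. At an accepted ring, $c^n_{iJ}$ is at most $5s$ plus the error of the test. By Lemma \ref{lem_tower}(a), the errors of all acceptance tests up to $\tau$ have expected sum at most $\Lambda^6\delta\Lambda^{-12}\le s/2$. Hence
\[
d_v\le10sq+5s(1-q)+s/2 .
\]

If $q\le1/2$, then $d_v\le8s$. From \eqref{contr}, $y\ge-1$ and $\gamma\delta/2=10s$, we obtain
\[
W^{n+1}_i(x)\le\delta(V_i(x)+\gamma)-10s+8s+s=\delta(V_i(x)+\gamma)-s .
\]
If $q>1/2$, then $y(x)\ge4q-(1-q)\ge1$, and the same bound follows directly from \eqref{H}. Finally, $V_i+\gamma\le2$ implies $s\ge\frac\gamma{40}\delta(V_i+\gamma)$. Thus $W^{n+1}_i\le\rho\delta(V_i+\gamma)$.\qed

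\subsection{Proof of Lemma \ref{lem_cost}}
Put
\[
\mathsf A_n=\max_i[w(a^n_i)]_n,\qquad\mathsf P_n=\max_i\sum_{j\ne i}[w(\pi^n_{ij})]_n,\qquad\mathsf C_n=1+\mathsf A_n+\mathsf P_n .
\]
The path defining $Y^n_i(x)$ ends no later than the first ring of $a^n_i$, so its mean cost is at most $\mathsf C_n$. We prove $\mathsf C_n\le A^{n+1}$ by induction. Assume this at all levels below $n$.

{\it Step 1. Estimators and residual clocks.} For $l\le n$, either estimator of level $l$ has mean cost at most
\begin{equation}\label{estcost}
2M^{24}\sum_{q<l}8^{l-q}A^{q+1}\le32M^{24}A^l .
\end{equation}
For $M\ge\Lambda$ this is at most $M^{25}A^l$.

For $q<n$, the construction of the residual clock gives
\[
w(a^{q+1}_i)\le2w(a^q_i)+2w(\pi^q_i)+2(a^q_i+\pi^q_i)\mathsf C_q .
\]
Here $[a^q_i]_q\le1$, and $[\pi^q_i]_q\le\Lambda^6$ by Lemma \ref{lem_tower}(a). By \eqref{resid},
\[
\mathsf A_{q+1}\le3(4+2\Lambda^6)\mathsf C_q\le\Lambda^7\mathsf C_q .
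\]
Since $\mathsf A_0\le2/\gamma$, we conclude that $\mathsf A_l\le\Lambda^7A^l$ for every $l\le n$.

{\it Step 2. One sieve.} Fix $i\ne j$, and put $w_k=[w(\nu^k_{ij})]_{l_k}$. Consider sieve $k$, and abbreviate $l=l_k$, $M=M_k$ and $w'=[w(\nu^{k+1}_{ij})]_l$. By \eqref{resid}, $w'\le Mw_{k+1}$.

A scout stops no later than the first ring of $\alpha\ge a^l_i$. It pays for the clock $\alpha$, for the clock $\nu^{k+1}_{ij}$ and for labels, but it sends out no scouts of sieve $k$ itself. By Step 1 and Lemma \ref{lem_tower}(a), its mean cost is at most
\[
1+M^2(1+\Lambda^7A^l)+w'+M^{11}M^{25}A^l\le w'+M^{37}A^l .
\]
Each ring of $\nu^{k+1}_{ij}$ requires one label and $M$ scouts. Hence
\begin{equation}\label{wrec}
w_k\le w'+M^{11}\big(M^{25}A^l+Mw'+M^{38}A^l\big)\le M_k^{14}w_{k+1}+M_k^{50}A^{l_k}.
\end{equation}

{\it Step 3. All sieves.} We have $w_{K+1}\le M_K^2$ and $\prod_{k'<k}M_{k'}\le M_k$. Iterating \eqref{wrec} gives
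\[
w_0\le2\sum_{k=0}^KM_k^{64}A^{l_k}.
\]
For $1\le k\le K$ we have $n-l_k\ge2^{k-1}$. Indeed, $n-l_k=2^k-1$ when $k<K$, and $n\ge2^{K-1}$ by the choice of $K$. Since $M_k^{64}=(\Lambda^{128})^{2^{k-1}}$ and $A=\Lambda^{129}$,
\[
w_0\le2A^n\Big(\Lambda^{64}+\sum_{k\ge1}\Lambda^{-2^{k-1}}\Big)\le\Lambda^{65}A^n .
\]
The acceptance tests add at most $\Lambda^5\Lambda^{25}A^n$ for each target $j$. Therefore $\mathsf P_n\le m(\Lambda^{65}+\Lambda^{30})A^n$, and $\mathsf C_n\le\Lambda^{67}A^n\le A^{n+1}$. This closes the induction, and \eqref{estcost} holds at every level.\qed

\subsection{Proof of Theorem \ref{thm_main}}
Note that $\log A$ is at most an absolute constant times $\log(m(1+\Theta)/\gamma)$, and that the latter is at least $\log2$.

(a) Let $n$ be the least integer with $3\delta_n\le\eps$, and return $\hat V=\hat v^n_i(x;1)$. By Theorem \ref{thm_conv} and Lemma \ref{lem_basic}, the bias is at most $2\delta_n$ and the standard deviation is at most $\delta_n$. By Lemma \ref{lem_cost}, the mean cost is at most $32A^n$. Since $n\le1+40\gamma^{-1}\log(3/\eps)$, this is at most $\eps^{-p}$ for a suitable $C$.

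(b) Let $n$ be the least integer for which $\delta:=\delta_n\le\gamma\eps/24$, and put $M=\lceil\Lambda/\delta\rceil$. In regime $i$, propose each target $j\ne i$ at rate $M^2$, and switch if a fresh estimate satisfies
\[
\hat c^n_{ij}(X_t;M)\le3\delta .
\]
Since $\E\zeta\le1$, the mean number of calls is at most $mM^2(1+32M^{24}A^n)$. This is at most $(\gamma\eps)^{-p}$ for a suitable $C$.

Consider one sojourn in regime $i$. Let $\tau$ be the first switch or $\zeta$. Put $g(x)=\Reg^i_x(\tau)$ and $\bar g=\sup g\le2$. For any stopping time $\eta$, the strong Markov property and \eqref{dpp} give
\begin{equation}\label{g}
g(x)\le\Reg^i_x(\eta)+\E^i_x[g(X_\eta);\eta<\tau].
\end{equation}
Taking $\eta=\varsigma_i$ shows that $\bar g=\sup_{S_i}g$, where the supremum over the empty set is zero.

Now suppose that $\Delta_{ij}(x)=0$, and let $\eta$ be the first proposal for $j$ or $\zeta$. By \eqref{first},
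\[
\Reg^i_x(\eta)+\E^i_x\Delta_{ij}(X_\eta)\le\frac{3(1+\Theta)}{\gamma M}\le\frac\delta4 .
\]
If $\eta<\tau$, this proposal is rejected. Since $|c^n_{ij}-\Delta_{ij}|\le2\delta$, rejection forces $\Delta_{ij}(X_\eta)+|\hat c-c|>\delta$. By Markov's inequality, this has probability at most $1/2$. Thus \eqref{g} gives $\bar g\le\delta/4+\bar g/2$, so $\bar g\le\delta/2$.

At an accepted proposal, $\Delta_{ij}\le5\delta+|\hat c-c|$. The estimation errors during one sojourn have expected sum at most $mM^2\delta M^{-12}\le\delta/2$. The regret of a sojourn, including the switch that ends it, is therefore at most $6\delta$.

Let $U$ be the expected total cost of the policy and $\mathcal N$ its expected number of switches before $\zeta$. Both are finite, because the intensities are bounded. Summing over sojourns gives
\[
U\le V_i(x)+6\delta(1+\mathcal N),\qquad\gamma\mathcal N\le U .
\]
As $6\delta\le\gamma/2$, these inequalities imply $U\le3$. Hence $U-V_i(x)\le6\delta(1+3/\gamma)\le24\delta/\gamma\le\eps$.\qed

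\subsection{Proof of Theorem \ref{thm_lower}}
Put
\[
n=\Big\lfloor\frac1{10\gamma}\log\frac1{240\eps}\Big\rfloor-1,\qquad T=10(n+1)\gamma .
\]
Then $e^{-T}\ge240\eps$. The assumptions on $\eps$ and $\gamma$ give $n\ge\log(1/\eps)/(20\gamma)$.

{\it Step 1. A problem in which the timing of switches is free.} The state is $(t,x)\in\R\times\R^n$, and the first coordinate moves at unit speed without noise. For $1\le k\le n$, let $J_k=[10k\gamma,(10k+1)\gamma]$. Choose a smooth function $\chi_k$ with values in $[0,1]$, supported in $J_k$, with integral at least $\gamma/2$. The other coordinates solve
\[
dX^k_t=\chi_k(t)\big(\Theta1_{\{I_t=2\}}\,dt+dB^k_t\big).
\]
Let $G_{12}=G_{21}=\gamma$. Then \eqref{param} holds.

Choose a smooth compactly supported function $f$ with $|f|\le\gamma$, $|f'|\le1/4$ and $f=(-1)^{k+1}\gamma$ on $J_k$. Put
\[
U_1=\frac{1+f}2,\qquad U_2=\frac{1-f}2,\qquad L^0_i=U_i-U_i'\in[1/4,3/4].
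\]
With running costs $L^0_i(t)$, integration by parts shows that a control started in regime $1$ costs
\[
U_1(0)+\sum_ke^{-\tau_k}\big(\gamma+U_{\kappa_k}(\tau_k)-U_{\kappa_{k-1}}(\tau_k)\big).
\]
Every term of the sum is nonnegative, so the value of this \emph{null problem} is $U_1(0)$. The value is attained by every control that switches exactly once in each $J_k$ and at no other time.

Fix $z\in[0,\Theta\gamma/2]^n$. By choosing deterministic switching times in the intervals $J_k$, we can make $X_T$ Gaussian with mean $z$ and coordinate variances at most $\gamma$. Markov's inequality then gives $|X_T-z|\le2\sqrt{n\gamma}$ with probability at least $3/4$. The vector $X$ does not move after time $T$.

{\it Step 2. A hidden reward.} Let $\chi$ be smooth, with values in $[0,1]$, support in $[T,T+1]$ and integral at least $1/2$. Let $\psi_z$ be smooth, with values in $[0,1]$, equal to one on the ball of radius $2\sqrt{n\gamma}$ about $z$ and zero outside the ball of radius $3\sqrt{n\gamma}$. Problem $z$ has running costs
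\[
L^z_i(t,x)=L^0_i(t)-\tfrac14\chi(t)\psi_z(x)\in[0,1].
\]
By Step 1, its value is at most
\[
U_1(0)-\tfrac34\cdot\tfrac14\cdot\tfrac12e^{-T-1}\le U_1(0)-8\eps .
\]
The family consists of the null problem and all the problems $z$.

{\it Step 3. The reward is hard to find.} Run an algorithm with the stated accuracy on the null problem and on problem $z$, using the same randomness. By Markov's inequality, the two outputs lie on opposite sides of $U_1(0)-4\eps$ with probability at least $7/8$. The two runs agree until a call returns a state whose $x$-component is within $3\sqrt{n\gamma}$ of $z$.

Choose $z$ uniformly from the cube, independently of the null run. A ball of radius $\varrho$ in $\R^n$ has volume at most $(2\pi e\varrho^2/n)^{n/2}$. Each state returned in the null run is therefore within $3\sqrt{n\gamma}$ of $z$ with probability at most
\[
\frac{(18\pi e\gamma)^{n/2}}{(\Theta\gamma/2)^n}\le\Big(\frac{25}{\Theta\sqrt\gamma}\Big)^n\le\Theta^{-n/2}.
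\]
If $Q$ is the expected number of calls in the null run, it follows that $Q\,\Theta^{-n/2}\ge7/8$. The lower bound on $n$ completes the proof.\qed

\appendix
\section{Identities for Resolvents and Clocks}
We record the standard facts used above. The regime is fixed and omitted, all functions are bounded, and $a,a'$ are intensities.

If $u=Rf$, the strong Markov property gives Dynkin's formula
\begin{equation}\label{A1}
u(x)=\E_x\Big[\int_0^\tau f(X_t)\,dt+u(X_\tau)\Big]
\end{equation}
for every stopping time $\tau$. The resolvent identity is
\begin{equation}\label{A2}
R_{a'}f=R_af+R_{a'}\big((a-a')R_af\big).
\end{equation}
It follows from the Markov property, Fubini's theorem and
\[
e^{-\int_0^ta'}-e^{-\int_0^ta}=\int_0^te^{-\int_0^ua'}(a-a')(X_u)\,e^{-\int_u^ta}\,du .
\]
In particular, for $f\ge0$,
\begin{equation}\label{A3}
\|R_{a'}f\|\le\big(1+\|R_{a'}a\|\big)\|R_af\| .
\end{equation}
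We also have $R_a1\le1$, because $\E\zeta\le1$, and $R_aa\le1$, because $R_aa$ is the probability of a ring before $\zeta$.

Finally, suppose that each ring of a clock $a$ at time $t$ carries a nonnegative variable $F_t$, computed from $X_t$ and from the fresh randomness used at that ring. Let $\bar F(x)$ be its mean given a ring at $x$. The compensation formula for Poisson random measures gives
\begin{equation}\label{A4}
\E_x\sum_{\text{rings }0<t\le\tau}F_t=\E_x\int_0^\tau a(X_t)\bar F(X_t)\,dt
\end{equation}
for every stopping time $\tau$.

\begin{thebibliography}{99}
\bibitem{ACLP} R. A\"{\i}d, L. Campi, N. Langren\'e and H. Pham, \emph{A probabilistic numerical method for optimal multiple switching problems in high dimension}, SIAM J. Financial Math., 5 (2014).
\bibitem{BCN} E. Bayraktar, A. Cohen and A. Nellis, \emph{A neural network approach to high-dimensional optimal switching problems with jumps in energy markets}, SIAM J. Financial Math., 14 (2023).
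\bibitem{BJKK} C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, \emph{Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems}, arXiv:2303.03390.
\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Impulse Control and Quasi-Variational Inequalities}, Gauthier-Villars, 1984.
\bibitem{BS} M. J. Brennan and E. S. Schwartz, \emph{Evaluating natural resource investments}, J. Business, 58 (1985).
\bibitem{CL} R. Carmona and M. Ludkovski, \emph{Pricing asset scheduling flexibility using optimal switching}, Appl. Math. Finance, 15 (2008).
\bibitem{Chung} K. L. Chung, \emph{Probabilistic approach in potential theory to the equilibrium problem}, Ann. Inst. Fourier, 23 (1973).
\bibitem{Dong} Y. Dong, \emph{Randomized optimal switching problem and related mirror descent flow}, arXiv:2606.12875.
\bibitem{DW} P. Dupuis and H. Wang, \emph{Optimal stopping with random intervention times}, Adv. Appl. Probab., 34 (2002).
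\bibitem{EF} L. C. Evans and A. Friedman, \emph{Optimal stochastic switching and the Dirichlet problem for the Bellman equation}, Trans. Amer. Math. Soc., 253 (1979).
\bibitem{Giles} M. B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res., 56 (2008).
\bibitem{GC} D. A. Goldberg and Y. Chen, \emph{Polynomial time algorithm for optimal stopping with fixed accuracy}, arXiv:1807.02227.
\bibitem{HJ} B. Hanouzet and J.-L. Joly, \emph{Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi variationnelle abstraite}, C. R. Acad. Sci. Paris S\'er. A, 286 (1978).
\bibitem{HLYZ} Y. Huang, M. Li, X. Yu and Z. Zhou, \emph{Continuous-time reinforcement learning for optimal switching over multiple regimes}, arXiv:2512.04697.
\bibitem{HJK} M. Hutzenthaler, A. Jentzen and T. Kruse, \emph{Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities}, Found. Comput. Math., 22 (2022).
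\bibitem{HJKNW} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger, \emph{Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations}, Proc. Roy. Soc. A, 476 (2020).
\bibitem{KMN} M. Kearns, Y. Mansour and A. Y. Ng, \emph{A sparse sampling algorithm for near-optimal planning in large Markov decision processes}, Mach. Learn., 49 (2002).
\bibitem{LS} P. A. W. Lewis and G. S. Shedler, \emph{Simulation of nonhomogeneous Poisson processes by thinning}, Naval Res. Logist. Quart., 26 (1979).
\bibitem{PS} G. Peskir and A. Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, 2006.
\bibitem{Pham} H. Pham, \emph{Continuous-time Stochastic Control and Optimization with Financial Applications}, Springer, 2009.
\bibitem{WZ} Z. Wang and Z. Zhou, \emph{Increasing-cap policy iteration for multidimensional optimal stopping}, arXiv:2612.36162.
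\bibitem{YW} J. Ye and H. Y. Wong, \emph{Duality and DeepMartingale for high-dimensional optimal switching: computable upper bounds and approximation-expressivity guarantees}, arXiv:2604.08080.
\end{thebibliography}
\end{document}
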